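\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hb}{\hat b}
\newcommand{\Eq}[1]{Eq.\,(\ref{#1})}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\title{A Short Proof of Asymptotic Optimality\\ for Multi-Armed Bandit Policies under a Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnetas, Kanavetas and Katehakis proposed a block index policy for the multi-armed bandit problem in which the average sampling cost must respect a bound on every sample path. Their main theorem says that this policy attains the asymptotic lower bound for the regret. We give a short proof. It rests on one observation: after logarithmically many uses, the \emph{most used} suboptimal solution of the underlying linear program can be selected again only when an estimate has failed. The argument is pathwise, needs no maximal inequality for the point estimates, and allows several optimal solutions. The printed statement needs some repairs, which we state and justify. We also prove the lower bound and verify the hypotheses for Normal populations with known variances.
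\end{abstract}

\section{Introduction}

There are $k$ independent populations, and one of them is sampled in each period. Population $\alpha$ yields i.i.d.\ outcomes $X^\alpha_1,X^\alpha_2,\ldots$ with density $f_\alpha(\cdot\,|\theta_\alpha)$ and mean $\mu_\alpha(\theta_\alpha)$. The parameter $\theta=(\theta_1,\ldots,\theta_k)\in\Theta=\Theta_1\times\cdots\times\Theta_k$ is unknown. A sample from $\alpha$ has a known rational cost $c^\alpha$, where $c^1\le\cdots\le c^k$, and a rational budget $c^0\in(c^1,c^k)$ accrues in each period. For an adaptive policy $\pi$, let $T^\alpha(n)$ be the number of samples from $\alpha$ in the first $n$ periods, and let $\CC(n)=\sum_\alpha c^\alpha T^\alpha(n)$. The policy is {\sl feasible} if $\CC(n)\le nc^0$ for all $n$ on every sample path.

Burnetas, Kanavetas and Katehakis \cite{BKK} give a lower bound $M(\theta)\log n$ for the regret of feasible uniformly fast policies. Their main result, Theorem 2, states that their inflated Z-policy $\pi^0$ attains it under three conditions (C1)--(C3). The policy picks a {\sl leader} among the frequently used solutions of a linear program and compares it with its neighbours by upper confidence bounds. The difficulty is to show that the leader is rarely suboptimal. In \cite{BKK} this is done by the method of Lai and Robbins \cite{LR}, which cuts time into geometric epochs and controls the estimates and the indices uniformly over each epoch.

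We replace that analysis by a dichotomy. Suppose that the most used suboptimal solution is selected. Either it is frequently used, and then the leader looks at least as good as it does, or no suboptimal solution is frequently used, and then the leader is optimal. In both cases, unless an estimate has failed, its index must exceed its true value by a fixed amount, which is impossible after $O(\log n)$ uses. The \emph{last} block with a suboptimal leader and no failure therefore comes no later than a constant times one plus the number of failures. That number has expectation $o(\log n)$.

The statement in \cite{BKK} cannot be proved word for word, and we depart from it in three respects.
\begin{itemize}
\item We assume $c^\alpha\ne c^0$ for all $\alpha$. Otherwise the asserted bound can fail for \emph{every} policy, even for Normal populations (Remark 4).
\item We set to infinity the cut-off $\rho$ by which \cite{BKK} discards a population whose confidence bound is too large. A finite cut-off can cause linear regret (Remark 5). Remark 2 gives the reading of (C3) under which it can be kept.
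\item We list three regularity properties of the model. Two are used without being stated as hypotheses in \cite{BKK}, and the theorem is false without the third (Remark 3).
\end{itemize}
The assumption on the costs and the removal of $\rho$ also appear in the same authors' sequel \cite{BKK2}, which treats several constraints with a different block policy.

A consistent policy under a long-run cost constraint was given in \cite{BK12}. For bandits with knapsacks we refer to \cite{BKS}, and for regret of logarithmic order in that model to \cite{FJ}. Luedtke, Kaufmann and Chambaz \cite{LKC} obtain exact constants for a budget that holds in expectation, for exponential families and finitely supported rewards. Combes and Proutiere \cite{CP} analyse a leader-and-neighbours policy for unimodal bandits with the help of forced plays of the leader.

Several of our tools are borrowed. Counting failures by sample size (Lemma 3) follows Burnetas and Katehakis \cite{BK96}. Lemma 2 is the usual bound on the optimality gap of a linear program by its reduced costs. The proof of the lower bound follows \cite[Ch.~16]{LS}. Examining the moment at which a heavily sampled arm is chosen is familiar from the analysis of index policies, cf.\ \cite{ACF}. What we have not seen elsewhere is the dichotomy above (Lemmas 4 and 5). No lemma of \cite{BKK} is used.

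\section{Model description -- Preliminaries}

Put $\delta^\alpha=c^\alpha-c^0$. After a change of the unit of cost these are nonzero integers. Call $\alpha$ {\sl cheap} if $\delta^\alpha<0$ and {\sl expensive} otherwise. For a vector of means $w\in\mathbb R^k$ the complete information problem is
\[
\text{(LP-1):}\qquad z^*(w)=\max\Big\{w\cdot x:\ \sum_\alpha\delta^\alpha x_\alpha+y=0,\ \ \sum_\alpha x_\alpha=1,\ \ x\ge0,\ y\ge0\Big\}.
\]
We identify a basic feasible solution (BFS) $(x^b,y^b)$ with the support $b$ of $x^b$. It is either a cheap singleton $\{i\}$, with $y^b=|\delta^i|$, or a pair $\{i,j\}$ with $i$ cheap, $j$ expensive, $x^b_i:x^b_j=\delta^j:|\delta^i|$ and $y^b=0$. Let $F$ be the set of BFS and let $z^b(w)=w\cdot x^b$.

The dual solution attached to $b$ is the line
\[
p^b_\alpha(w)=z^b(w)+\lambda^b(w)\,\delta^\alpha,\qquad
\lambda^{\{i\}}(w)=0,\qquad \lambda^{\{i,j\}}(w)=\frac{w_j-w_i}{\delta^j-\delta^i}.
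\]
It satisfies $p^b_\alpha(w)=w_\alpha$ for $\alpha\in b$. The two constraints give, for every feasible $(x,y)$ and every $w'$,
\begin{equation}\label{id}
w'\cdot x-z^b(w)=\sum_\alpha x_\alpha\big(w'_\alpha-p^b_\alpha(w)\big)-\lambda^b(w)\,y .
\end{equation}
The {\sl pivot} $b[\alpha]\in F$ is obtained from $b$ by removing the member, if any, of the same kind (cheap or expensive) as $\alpha$, and then adding $\alpha$. Thus $b[\alpha]=b$ for $\alpha\in b$, and a pivot of a pair is a pair. If $w'$ differs from $w$ at most in coordinate $\alpha$, \Eq{id} becomes
\begin{equation}\label{piv}
z^{b[\alpha]}(w')-z^b(w)=x^{b[\alpha]}_\alpha\big(w'_\alpha-p^b_\alpha(w)\big).
\end{equation}

When $w$ is the vector $\mu$ of true means we omit it from the notation. Let $s(\theta)$ be the set of optimal BFS. Take $b\in s(\theta)$ and set $\lambda=\lambda^b$, $\mu^*_\alpha=p^b_\alpha$ and $\phi_\alpha=\mu^*_\alpha-\mu_\alpha$. The reduced costs $\phi_\alpha$ are nonnegative by \Eq{piv}. Also $\lambda\ge0$, because an optimal pair $\{i,j\}$ is no worse than $\{i\}$. By \Eq{id},
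\begin{equation}\label{gap}
z^*-\mu\cdot x=\sum_\alpha\phi_\alpha x_\alpha+\lambda y .
\end{equation}
Hence all members of optimal BFS have $\phi_\alpha=0$, and if $\lambda>0$ all optimal BFS are pairs. In particular the line $\mu^*$ does not depend on the choice of $b$.

The {\sl regret} of $\pi$ is $R_\pi(\theta,n)=nz^*-\sum_\alpha\mu_\alpha E_\theta T^\alpha(n)$. For a feasible policy the frequencies $T^\alpha(n)/n$ are feasible for LP-1, so \Eq{gap} gives
\begin{equation}\label{reg}
R_\pi(\theta,n)=\sum_\alpha\phi_\alpha E_\theta T^\alpha(n)+\lambda\,E_\theta\big[nc^0-\CC(n)\big],
\end{equation}
and every term is nonnegative.

\head{Definition 1.} A feasible policy is {\sl f-uniformly fast} (f-UF) if its regret is $o(n^a)$ for every $a>0$ and every $\theta\in\Theta$.

\section{Lower Bound for the Regret}

Let $I(\theta_\alpha,\theta'_\alpha)$ be the Kullback--Leibler number. With $\inf\emptyset=\infty$, define
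\[
J_\alpha(\theta_\alpha,m)=\inf\{I(\theta_\alpha,\theta'_\alpha):\ \mu_\alpha(\theta'_\alpha)>m\},\qquad
K_\alpha(\theta)=J_\alpha(\theta_\alpha,\mu^*_\alpha).
\]
Let $D(\theta)$ consist of the populations with $\phi_\alpha>0$ for which some $\theta'_\alpha\in\Theta_\alpha$ has mean above $\mu_\alpha^*$, and put
\[
M(\theta)=\sum_{\alpha\in D(\theta)}\frac{\phi_\alpha}{K_\alpha(\theta)}=\sum_{\alpha:\,\phi_\alpha>0}\frac{\phi_\alpha}{K_\alpha(\theta)} .
\]
The following lemma is proved in the appendix.

\head{Lemma 1.} Let $\pi$ be f-UF. Suppose that no solution of LP-1 is optimal under both $\theta$ and $\theta'$, and that all $I(\theta_\alpha,\theta'_\alpha)$ are finite. Then
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_\alpha I(\theta_\alpha,\theta'_\alpha)\,E_\theta T^\alpha(n)\ge1 .
\]
This remains true if some costs equal $c^0$.

\head{Theorem 1.} Every f-UF policy satisfies $\liminf_n R_\pi(\theta,n)/\log n\ge M(\theta)$ for all $\theta\in\Theta$.

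\head{Proof.} Let $\phi_\alpha>0$. Obtain $\theta'$ by changing only $\theta_\alpha$, to a value with mean above $\mu^*_\alpha$ and $I(\theta_\alpha,\theta_\alpha')<\infty$. A solution that is optimal under $\theta$ has $x_\alpha=0$, so its value under $\theta'$ is still $z^*$. By \Eq{piv}, for $b\in s(\theta)$ the pivot $b[\alpha]$ has a larger value. So Lemma 1 applies, and optimizing over $\theta'_\alpha$ gives $\liminf_n E_\theta T^\alpha(n)/\log n\ge1/K_\alpha(\theta)$. Now use \Eq{reg}. \done

In \cite{BKK} the infimum defining $K_\alpha$ is restricted to means in $(\mu^*_\alpha,\mu^*_\alpha+\rho)$; ours is the formula of \cite{BKK2}. A restriction can only lower $M(\theta)$, and by Theorem 1 no f-UF policy attains a lower constant. The two constants therefore agree whenever the printed one is attainable.

\section{Blocks and Block Based Policies}

We use the blocks of \cite{BKK}. Block $1$ is the Initial Sampling Block (ISB). It samples every population at least $n_0\ge1$ times, beginning with enough cheap samples to pay for the rest. Each later block is a Linear Programming Block LPB$(b)$ for some $b\in F$. The block LPB$(\{i\})$ is one sample from $i$. The block LPB$(\{i,j\})$ is $\delta^j$ samples from $i$ followed by $|\delta^i|$ samples from $j$, so it spends exactly the budget that accrues during it. Any policy made of these blocks is feasible.

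Let $L$ be the largest length of a block. Then $|\delta^\alpha|\le L$ for all $\alpha$, and $x^b_\alpha\ge1/L$ for $\alpha\in b$. Write $S_l\le Ll$ for the number of periods before block $l$, and $N^b(l)$ for the number of blocks LPB$(b)$ before block $l$. Write $T^\alpha_l=T^\alpha(S_l)$, so that $T^\alpha_l\ge N^b(l)$ whenever $\alpha\in b$.

\section{Asymptotically Optimal Policies}

Let $\hat\theta^{\,j}_\alpha\in\Theta_\alpha$, $j\ge n_0$, be an estimator based on the first $j$ outcomes of $\alpha$, and let
\[
U_\alpha(j,t)=\sup\big\{\mu_\alpha(\theta'_\alpha):\ I(\hat\theta^{\,j}_\alpha,\theta'_\alpha)\le(\log t)/j\big\}.
\]
At the start of block $l$, write $\hat\theta_\alpha$ for the current estimate, $\hat\mu_\alpha=\mu_\alpha(\hat\theta_\alpha)$ for its mean, and $U_\alpha=U_\alpha(T^\alpha_l,S_l)$ for the inflated mean. By definition $U_\alpha\ge\hat\mu_\alpha$, and
\begin{equation}\label{UJ}
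U_\alpha>m\quad\Longrightarrow\quad T^\alpha_l\,J_\alpha(\hat\theta_\alpha,m)\le\log S_l .
\end{equation}
For $\alpha\in b$, the {\sl index} of $(b,\alpha)$ is the estimated value of $b$ with the mean of $\alpha$ alone inflated:
\[
u_l(b,\alpha)=x^b_\alpha U_\alpha+\sum_{\beta\ne\alpha}x^b_\beta\,\hat\mu_\beta .
\]

\head{INFLATED Z-POLICY $\pi^0$ \cite{BKK}.} Fix $\tau\in(0,1/|F|)$ and run the ISB. At each block $l\ge2$ proceed as follows, breaking ties in any way.

\head{Step 1.} Call $b\in F$ {\sl frequent} if $N^b(l)\ge\tau(l-1)$. The {\sl leader} $\hb$ maximizes $z^b(\hat\mu)$ over the frequent BFS. If there is none, any BFS may serve as the leader.

\head{Step 2.} The {\sl candidates} are $(\hb[\alpha],\alpha)$ for $\alpha=1,\ldots,k$, together with $(\{i\},i)$ if $\hb$ is a pair with cheap member $i$. Select a candidate $(b,\alpha)$ of largest index and run LPB$(b)$.

\head{Remark 1.} The BFS $b_\alpha$ attached to an inflated population is not formally defined in \cite{BKK}. We take it to be the pivot of the leader, as in the proof of Lemma 4 there. The additional candidate is the pivot in which the slack $y$ enters. In \cite{BKK} the maximum is restricted to a set $\Phi$ of populations with $U_\alpha>p^{\hb}_\alpha(\hat\mu)$, and the leader is run if $\Phi$ is empty. By \Eq{piv} this test asks whether the pivot's index exceeds $z^{\hb}(\hat\mu)$. Applying the latter test to the candidates only fixes a rule for ties, since the leader's own indices are at least $z^{\hb}(\hat\mu)$.

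\medskip
We assume that the model is {\sl regular}, in the following sense.
\begin{itemize}
\item[(R1)] $\mu_\alpha(\cdot)$ is continuous, and $J_\alpha(\cdot,m)$ is lower semicontinuous for each $m$.
\item[(R2)] $J_\alpha(\theta_\alpha,\mu^*_\alpha-\eps)\to K_\alpha(\theta)$ as $\eps\downarrow0$, for $\alpha\in D(\theta)$.
\item[(R3)] $J_\alpha(\theta_\alpha,m)>0$ for $m>\mu_\alpha(\theta_\alpha)$.
\end{itemize}
In \cite{BKK}, (R1) underlies Remark 3 and the proof of Lemma 5(i), and (R2) is the last step in the proof of Lemma 4. Property (R3) makes $M(\theta)$ finite. The conditions of the theorem, required for all $\theta\in\Theta$ and $\eps>0$, are these.
\begin{itemize}
\item[\bf(C1)] If $\phi_\alpha>0$ and $\alpha\notin D(\theta)$, then $J_\alpha(\theta_\alpha,m)\to\infty$ as $m\uparrow\mu_\alpha^*$.
\item[\bf(C2)] For every $\alpha$, $\ P_\theta(|\hat\theta^{\,t}_\alpha-\theta_\alpha|>\eps)=o(1/t)$.
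\item[\bf(C3)] For $\alpha\in b\in s(\theta)$, $\ P_\theta(u_t(b,\alpha)\le z^*-\eps)=o(1/t)$.
\end{itemize}
The printed (C3) bounds a union over $j\le t$, of which we need only the term $j=t$. We also allow, in its place, the corresponding condition on a single population from \cite{LR,BK96}. It does not involve the policy, and it is the form that we verify in Section 6.
\begin{itemize}
\item[\bf(C3$'$)] For $\alpha\in b\in s(\theta)$, $\ P_\theta(U_\alpha(j,t)\le\mu_\alpha-\eps\text{ for some }n_0\le j\le t)=o(1/t)$.
\end{itemize}

\head{Theorem 2.} In a regular model, assume (C1), (C2), and either (C3) or (C3$'$). Then
\[
\limsup_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}\le M(\theta)\qquad\text{for all }\theta\in\Theta .
\]

\head{Proof.} In view of \Eq{reg}, the theorem follows from the two relations
\begin{gather}
\limsup_{n\to\infty}\frac{E_\theta T^\alpha(n)}{\log n}\le\frac1{K_\alpha(\theta)}\quad\text{whenever }\phi_\alpha>0,\label{count}\\
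\lambda\,E_\theta\big[nc^0-\CC(n)\big]=o(\log n).\label{budget}
\end{gather}
Both are proved in the appendix. \done

\head{Remark 2.} The proof of Lemma 4 in \cite{BKK} applies (C3) as if the index of an optimal BFS always took part in the maximization of Step 2. If (C3) is read as including this, our proof also covers a finite cut-off $\rho$. The selected index is then at least $z^*-\eps$ outside an event of probability $o(1/l)$. Adding this inequality to the definition of a good block gives \Eq{low} directly, Lemma 2 is not needed, and the rest is unchanged.

\head{Remark 3.} Property (R3) cannot be dropped. Let $\delta=(-1,1)$, and let population 2 have known mean $1$. Let $\Theta_1=\{0,1,2,\ldots\}$. The outcome is $0$ if $\theta_1=0$; otherwise it is $2\theta_1$ with probability $1/\theta_1$ and $0$ with the remaining probability. Estimate $\theta_1$ by half the largest outcome. Then $U_1=2$ always, and (R1), (R2), (C1), (C2) and (C3$'$) hold. At $\theta_1=0$ we have $z^*=1/2$ and $M(\theta)=0$, yet $\pi^0$ runs LPB$(\{1\})$ forever.

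\section{Normal Distributions with known variances}

Let the outcomes of $\alpha$ be $N(\theta_\alpha,\sigma_\alpha^2)$ with $\Theta_\alpha=\mathbb R$, and let $\hat\theta^{\,j}_\alpha$ be the sample mean. Then
\[
J_\alpha(\theta_\alpha,m)=\frac{\big((m-\theta_\alpha)^+\big)^2}{2\sigma_\alpha^2},\qquad
U_\alpha(j,t)=\hat\theta^{\,j}_\alpha+\sigma_\alpha\sqrt{\frac{2\log t}{j}} .
\]
So the model is regular, and (C1) is vacuous. The standard Normal tail bound $P(Z\ge a)\le e^{-a^2/2}$, $a\ge0$, gives (C2). It also bounds the probability in (C3$'$) by
\[
\sum_{j\ge1}\exp\Big\{-\frac12\Big(\sqrt{2\log t}+\frac{\eps\sqrt j}{\sigma_\alpha}\Big)^2\Big\}
\le\frac1t\,e^{-\eps\sqrt{2\log t}/\sigma_\alpha}\sum_{j\ge1}e^{-j\eps^2/(2\sigma_\alpha^2)}=o(1/t).
\]
By Theorem 2 the policy $\pi^0$ is f-UF, and together with Theorem 1 we obtain
\[
\lim_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}=\sum_{\alpha:\,\phi_\alpha>0}\frac{2\sigma^2_\alpha}{\phi_\alpha}.
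\]

\head{Remark 4.} A cost equal to $c^0$ must be excluded. Take $\delta=(-1,0,1)$, unit variances and $\theta=(-3,0,1)$, so that $\{2\}$ is optimal. Every optimal dual solution has $\phi_1+\phi_3=2$. If only one mean is changed, population 1 or 3 enters an optimal solution only after its mean rises by at least $2$. The definitions of \cite{BKK} thus give $K_1,K_3\ge2$ and $M(\theta)\le1$. However, Lemma 1 with $\theta'=(-2+\eps,0,2+\eps)$ and $\eps\downarrow0$ gives $\liminf_n E_\theta[T^1(n)+T^3(n)]/\log n\ge2$. Feasibility forces $T^1(n)\ge T^3(n)$. Hence every f-UF policy has
\[
R_\pi(\theta,n)=E_\theta[3T^1(n)-T^3(n)]\ge E_\theta[T^1(n)+T^3(n)]\ge(2-o(1))\log n .
\]

\head{Remark 5.} A finite cut-off can stop exploration for good. Take $\delta=(-3,-1,1,1)$. Let populations 1, 2, 3 have known means $-3,0,2$, and let population 4 be $N(\theta_4,1)$ with true value $\theta_4=4$. Let the ISB sample each population once, and let the best estimated BFS lead whenever none is frequent. With positive probability $X^4_1\in(3/2,2)$, and the leader is then $\{2,3\}$. The pivot $\{2,4\}$ is uniquely optimal exactly for $2<\theta'_4<3$, so the cut-off from the proof of Lemma 1 in \cite{BKK} admits population 4 only if $2<U_4<3$. But $U_4>3/2+\sqrt{2\log4}>3$, and $U_4$ increases as long as population 4 is not sampled. So $\Phi$ stays empty and the regret is linear.

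\section*{Appendix: Proofs}

\head{Proof of Lemma 1.} Let $P$ and $P'$ be the laws of the first $n$ periods under $\theta$ and $\theta'$. We use two standard facts \cite[Lemma 15.1 and Theorem 14.2]{LS}. The Kullback--Leibler number of $P$ with respect to $P'$ is $H_n=\sum_\alpha I(\theta_\alpha,\theta'_\alpha)E_\theta T^\alpha(n)$, and $P(A)+P'(A^c)\ge\frac12e^{-H_n}$ for every event $A$.

Let $g(x)$ and $g'(x)$ be the optimality gaps of a feasible $x$ under $\theta$ and $\theta'$. They are nonnegative and have no common zero, so by compactness $g+g'\ge2\gamma$ for some $\gamma>0$. Let $A$ be the event that $g\ge\gamma$ at the vector of frequencies $(T^\alpha(n)/n)_\alpha$. Then
\[
R_\pi(\theta,n)+R_\pi(\theta',n)\ge n\gamma\big(P(A)+P'(A^c)\big)\ge\tfrac12n\gamma\,e^{-H_n}.
\]
The left side is $o(n^a)$ for every $a>0$, so $\liminf_n H_n/\log n\ge1$. \done

We turn to Theorem 2. In any block $l\ge2$, let $v=z^{\hb}(\hat\mu)$ be the estimated value of the leader and let $u\ge v$ be the selected index. The next lemma says that the best pivot closes a fixed fraction of the gap to the fully inflated optimum.

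\head{Lemma 2.} If $U=(U_1,\ldots,U_k)$ is finite, then $z^*(U)-v\le2L(u-v)$.

\head{Proof.} By \Eq{piv}, $U_\alpha-p^{\hb}_\alpha(\hat\mu)\le L(u-v)$ for every $\alpha$. Also $-\lambda^{\hb}(\hat\mu)\le u-v$. This is trivial if $\hb$ is a singleton, and if $\hb=\{i,j\}$ it follows from $u\ge U_i\ge\hat\mu_i=v-\lambda^{\hb}(\hat\mu)|\delta^i|$ and $|\delta^i|\ge1$. Insert both bounds in \Eq{id} with $b=\hb$, $w=\hat\mu$, $w'=U$, and use $0\le y\le L$. \done

Fix $\theta$. For each $\alpha$ with $\phi_\alpha>0$ fix a number $\kappa_\alpha\in(0,K_\alpha(\theta))$, which is possible by (R3). By (C1) and (R2) we can take $\eps>0$ so small that
\[
J_\alpha(\theta_\alpha,\mu^*_\alpha-3L\eps)>\kappa_\alpha\ \text{ whenever }\phi_\alpha>0,\qquad
z^*-z^b>6L\eps\ \text{ for all }b\notin s(\theta).
\]
By (R3) there is $\kappa>0$ with $J_\alpha(\theta_\alpha,\mu_\alpha+\eps)>\kappa$ for all $\alpha$. Put $h(l)=\log(Ll)/\kappa$. Call an estimate $\hat\theta_\alpha$ {\sl accurate} if
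\[
|\hat\mu_\alpha-\mu_\alpha|<\eps,\qquad J_\alpha(\hat\theta_\alpha,\mu_\alpha+\eps)>\kappa,\qquad
J_\alpha(\hat\theta_\alpha,\mu^*_\alpha-3L\eps)>\kappa_\alpha\ \text{ (if $\phi_\alpha>0$)}.
\]
By (R1), all estimates in some neighbourhood of $\theta_\alpha$ are accurate. Call block $l$ {\sl good} if
\begin{itemize}
\item[(a)] $l\ge2$ and some BFS is frequent;
\item[(b)] every population sampled in the block has an accurate estimate at its start;
\item[(c)] $z^*(U)\ge z^*-\eps$, and, if the leader is optimal, $u\ge z^*-\eps$.
\end{itemize}
From now on we consider only the blocks that begin within the first $n$ periods. Let $B_n$ be the number of them that are not good.

\head{Lemma 3.} $E_\theta B_n=o(\log n)$.

\head{Proof.} Since $\max_bN^b(l)\ge(l-2)/|F|$ and $\tau|F|<1$, (a) fails a bounded number of times.

Different blocks that sample $\alpha$ begin with different sample sizes $T^\alpha_l$. By (C2), the expected number of failures of (b) is therefore at most
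\[
\sum_\alpha\sum_{j=n_0}^nP_\theta(\hat\theta^{\,j}_\alpha\text{ is not accurate})=o(\log n).
\]

Under (C3), (c) fails at block $l$ with probability $o(1/l)$, because $z^*(U)\ge u_l(b,\alpha)$ for all $\alpha\in b\in F$, and $u\ge u_l(\hb,\beta)$ for $\beta\in\hb$. These probabilities sum to $o(\log n)$.

Under (C3$'$), take $t=S_l$ and $j=T^\beta_l$, and note that different blocks have different $S_l$. Apart from an expected $o(\log n)$ blocks, we then have $U_\beta>\mu_\beta-\eps$ for all members $\beta$ of optimal BFS. This gives the first half of (c). Together with (b) it gives the second half. Indeed, the selected BFS omits at most one member of the leader. Let $\beta$ be that member, or any member if none is omitted. The other member of the leader, if there is one, is sampled and hence accurately estimated. So $u\ge u_l(\hb,\beta)\ge z^*-\eps$ when $\hb$ is optimal. \done

This is the only probabilistic estimate. The remaining inequalities hold on every sample path.

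\head{Lemma 4.} Let $(b,\alpha)$ be selected in a good block $l$.

(i) If $b\notin s(\theta)$, and either $b$ is frequent or the leader is optimal, then $T^\alpha_l\le h(l)$.

(ii) If $\phi_\alpha>0$ and the leader is optimal, then $T^\alpha_l\le(\log n)/\kappa_\alpha$.

\head{Proof.} By \Eq{UJ} and (b), it suffices to show $U_\alpha>\mu_\alpha+\eps$ in (i) and $U_\alpha>\mu_\alpha^*-3L\eps$ in (ii). If some inflated mean is infinite, then so is the selected one, $U_\alpha$. So assume that $U$ is finite. By (b),
\begin{equation}\label{up}
u\le z^b+x^b_\alpha(U_\alpha-\mu_\alpha)+\eps .
\end{equation}

(i) We claim that
\begin{equation}\label{low}
u\ge z^b-\eps+\frac{z^*-z^b}{2L}.
\end{equation}
If the leader is optimal, this follows from (c). If $b$ is frequent, then $v\ge z^b(\hat\mu)\ge z^b-\eps$ by Step 1 and (b). Lemma 2 reads $u\ge(1-\frac1{2L})v+\frac1{2L}z^*(U)$, so the claim again follows from (c). By the choice of $\eps$, \Eq{low} gives $u>z^b+2\eps$. Then \Eq{up} gives $U_\alpha>\mu_\alpha+\eps$.

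(ii) By \Eq{up}, (c) and \Eq{gap},
\[
x^b_\alpha(U_\alpha-\mu_\alpha)\ge z^*-z^b-2\eps\ge x^b_\alpha\phi_\alpha-2\eps .
\]
Since $x_\alpha^b\ge1/L$, we get $U_\alpha\ge\mu^*_\alpha-2L\eps$. \done

\head{Lemma 5.} For every block $l$ and every $b\notin s(\theta)$, $\ N^b(l)\le h(l)+1+B_n$.

\head{Proof.} Let $N(r)=\max_{b\notin s(\theta)}N^b(r)$. It starts at $0$ and increases in unit steps. It increases during block $r$ only if the selected $(b,\alpha)$ has $b\notin s(\theta)$ and $N^b(r)=N(r)$. Suppose that such a block $r<l$ is good. Either $b$ is frequent, or no suboptimal BFS is frequent, in which case the leader is optimal by (a). In both cases Lemma 4(i) gives $N(r)\le T^\alpha_r\le h(r)\le h(l)$. So once $N$ has passed $h(l)$, its further increases before block $l$ occur only in blocks that are not good. \done

\head{Proof of Eqs.\,(\ref{count}) and (\ref{budget}).} Choose a constant $l_0\ge1$ such that $h(l)+1<\tau(l-1)/2$ for $l>l_0$. Call block $l$ {\sl settled} if it is good and $l>l_0+2B_n/\tau$. At most
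\[
W_n=l_0+(1+2/\tau)B_n
\]
blocks are not settled, and $E_\theta W_n=o(\log n)$ by Lemma 3. In a settled block $\tau(l-1)>h(l)+1+B_n$. By Lemma 5 no suboptimal BFS is then frequent, so the leader is optimal.

Let $\phi_\alpha>0$. Then $\alpha$ does not belong to an optimal leader, so a settled block samples $\alpha$ only if $\alpha$ is the inflated population of the selected candidate. By Lemma 4(ii), such a block starts with $T^\alpha_l\le(\log n)/\kappa_\alpha$. Hence
\[
T^\alpha(n)\le\frac{\log n}{\kappa_\alpha}+L+LW_n .
\]
Taking expectations gives $\limsup_n E_\theta T^\alpha(n)/\log n\le1/\kappa_\alpha$. As $\kappa_\alpha<K_\alpha(\theta)$ was arbitrary, \Eq{count} follows.

For \Eq{budget} we may assume $\lambda>0$, so that all optimal BFS are pairs. Let $(b,\alpha)$ be selected in a settled block. If $\alpha\notin\hb$, then $b$ is a pivot of a pair and so is a pair. If $\alpha\in\hb$, then $T^\alpha_l\ge\tau(l-1)>h(l)$, so $b$ is optimal by Lemma 4(i) and is again a pair. Thus every completed settled block spends exactly its budget. Any other block, including an unfinished last one, leaves at most $L^2$ unspent. Therefore $0\le nc^0-\CC(n)\le L^2(W_n+1)$, which proves \Eq{budget} and completes the proof of Theorem 2. \done

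\end{document}
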